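# Continual re-solving with exploitability independent of the number of information states

Claude

*Autonomous unpublished manuscript*

**Teaser:** A search that never resets its simulated opponent is sound at a rate that does not depend on how much is hidden.

**Search in imperfect information games combines a counterfactual value function with repeated re-solving. For Student of Games, the search error after $D$ re-solving steps of $T$ iterations is $O(DNU\sqrt{A/T})$. Here $N$ counts information states in the search tree, $A$ counts actions, and $U$ is the payoff scale. We give a search with error $O(DU\log A/\sqrt T)$ under the same assumption on the value function. The factor $N$ disappears, even in games with hidden actions and correlated private signals. When the value function has error at most $\rho$ per unit of reach probability, the entire online agent has exploitability $O(D(\rho+U\log A/\sqrt T))$. We prove that this is optimal among agents with bounded lookahead, up to a factor $\sqrt{\log A}$ in general and up to a constant when the opponent has a bounded number of actions.**

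## Introduction

Shannon's design for a chess program looked a few moves ahead and then consulted an evaluation function [1]. With perfect information, this design has a simple guarantee. Its loss is controlled by the evaluation error and the length of the game, however many positions the game has (see [2] for the single-agent case).

Hidden information makes the problem harder, because the value of a position depends on the players' beliefs. Decomposition [3] and the continual re-solving of DeepStack [4] made search sound in this setting. Student of Games (SoG), by Schmid et al. [5], extended the approach to general games through growing-tree counterfactual regret minimization (GT-CFR). Its first theorem bounds the average regret of one search by $F\epsilon+NU\sqrt{A/T}$, where $F$ bounds the frontier size and $\epsilon$ is the value error. Its second bounds exploitability after one solve and $D$ re-solves by

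$$(5D+2)\Big(F\epsilon+NU\sqrt{A/T}\Big).$$

This is informative only when $T$ exceeds $N^2$. With hidden actions, $N$ can be exponential in the length of the game, even for a lookahead of one move.

In this paper, we introduce persistent-weight search (PWS) and prove the corresponding bound

$$2\big(1+(D+1)F\big)\epsilon+25(D+1)\,U\,\frac{\ln(2A)}{\sqrt T}.$$

We also bound the exploitability of the complete agent, which re-solves wherever the opponent leads it, and prove a nearly matching lower bound.

### Background and Terminology

We consider finite two-player zero-sum games with perfect recall and utilities in $[-U/2,U/2]$. Public states form a tree, and termination is public. At public state $s$, player $i$ is in an information state from $\mathcal S_i(s)$. Each player has one information state at the root. We write $I,a$ for states and actions of player 1, the searching agent, and $J,b$ for those of player 2.

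At a non-terminal state both players choose actions, and chance then determines the successor. A player who is not to move has a single action. Player $i$ has at most $A_i$ actions at any state, and we set

$$L_i=\ln(2A_i).$$

Let $\operatorname{succ}(I,a)$ be the set of that player's information states immediately following $(I,a)$. Let $C(I,J)$ be the total chance probability of the histories in $I\cap J$. For every pair of actions,

$$C(I,J)=\sum_{I'\in\operatorname{succ}(I,a)}\ \sum_{J'\in\operatorname{succ}(J,b)}C(I',J').\tag{1}$$

Ranges at $s$ are vectors $x\in[0,1]^{\mathcal S_1(s)}$ and $y\in[0,1]^{\mathcal S_2(s)}$. They define the counterfactual reaches

$$r(I)=\sum_JC(I,J)y(J),\qquad r(J)=\sum_IC(I,J)x(I).$$

Fix a policy profile below $s$. The counterfactual value $v(I)$ sums player 1's expected utility over the histories in $I$, each weighted by its chance probability and by $y$. The best-response value $BV(I)$ is the maximum of $v(I)$ over player 1's policies. The definitions for player 2 are symmetric. Writing $v_i$ for player $i$'s vector, we have $|v|\le Ur/2$ and $\langle x,v_1\rangle+\langle y,v_2\rangle=0$.

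The exploitability of a policy of player 1 is player 2's best-response utility minus player 2's game value.

### Related Work

The closest results are the two theorems of SoG [5] and the earlier theorem of DeepStack [4], whose constants depend on the game. ReBeL [6] also has game-dependent constants, and requires a value function trained with the same search. Kovařík et al. [7] identify which value functions support depth-limited solving. Later work gives a one-sided GT-CFR that converges in the limit [8] and studies equilibrium selection in re-solving gadgets [9]. We know of no earlier guarantee for continual re-solving in general games that is independent of the number of information states and polynomial in the game length.

Faster rates in $T$ are known in other regimes. Optimistic methods achieve $O(1/T)$ on explicit games [10], using a smoothness that an equilibrium value function lacks. Cutting-plane methods converge geometrically once $T$ exceeds the dimension [11]. Our lower bound rules out either rate with size-independent constants.

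PWS draws on several earlier ideas.

- The opponent's option to stay out of a subgame comes from [3].
- DeepStack and SoG reuse the previous opponent range as a heuristic.
- Reach subgame solving [12] passes the opponent's earlier mistakes to later subgames. Our weights keep a similar account.
- Weighting one player's regularizer by the other player's strategy is Sherman's idea for bilinear box-simplex games [13]. We use a lagged version, with squared norms [14] and multiplicative weights [15].

The lower bound uses information-theoretic arguments of the kind developed for convex optimization [16, 17]. The biased coins of [16] describe a noisy oracle. Here they must be built into an exact value function, in such a way that losses add over rounds.

## Results

We first summarize the algorithm and its guarantees. Formal statements are in Materials and Methods.

### Persistent-Weight Search: Algorithm Summary

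PWS grows a public tree one state at a time. Each state stores the agent's range, a target value for each opponent information state, and a weight for each opponent information state. Expanding a state runs $T$ iterations, each of which calls the value function once per non-terminal child.

The simulated opponent increases its weight wherever it exceeds its target. The agent follows a regularized leader, regularizing each information state in proportion to the weight currently reaching it. Moving weights make this regularization costly, so the opponent's update includes a term that cancels the cost.

The final weights are passed to the children. Consequently, the real opponent's gains over the targets telescope along every line of play.

### Theoretical Results

Theorem 1 covers a tree grown by any rule. It replaces the sum over interior information states in SoG's first theorem by the depth of the tree. Theorem 2 applies this to continual re-solving, both along one line of play, as in [5], and for the complete online agent. Theorem 3 shows that, for bounded lookahead, the resulting dependence on game length, iteration count, relative value error and the agent's number of actions is optimal.

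## Discussion

The number of value-function calls needed per public state does not depend on the number of private situations the players might be in. With exact values and boundedly many actions, order $(DU/\Delta)^2$ calls are necessary and sufficient for an agent with bounded lookahead to reach a small exploitability $\Delta$.

The comparison with [5] needs four qualifications.

1. PWS is a different algorithm. We bound the exploitability of its output and make no new claim about the regret of GT-CFR.
2. Our $U$ is the range of terminal utilities. In [5], $U$ is defined through differences of values, which can be smaller.
3. PWS re-solves at every public state on the line of play, including the opponent's turns.
4. PWS spends $T$ calls, and incurs value error, at interior states as well as at the frontier. If every interior state has at least two non-terminal children, this at most doubles the number of states counted.

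Some questions remain. A factor $\sqrt{L_2}$ separates the upper and lower bounds. The lower bound weakens as lookahead increases, so the best possible benefit of deep search is open. Each iteration still manipulates whole ranges, so its running time depends on their size. We have not tested PWS experimentally.

## Materials and Methods

### Counterfactual Value Functions

A value function $f$ receives a public state and two ranges, and returns a number for every information state there. We call $f$ **$(\rho,\epsilon)$-accurate** if every query has a *witness* profile in the subgame whose errors

$$\operatorname{err}=(BV-v)+|f-v|$$

satisfy, for both players $i$,

$$\sum_{K\in\mathcal S_i(s)}\big(\operatorname{err}(K)-\rho\,r(K)\big)^+\le\epsilon.$$

A function with regret bound $\epsilon'$ and value error $\xi$ in the sense of [5] is $(0,\epsilon'+\xi)$-accurate. The sum $\epsilon'+\xi$ is the quantity written $\epsilon$ in the main theorems of [5]. The case $(\rho,0)$ instead bounds the error of conditional expected values.

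We clip $f$ to $[-Ur/2,Ur/2]$, which cannot increase any error. At terminal states we use exact values.

### Search via Persistent Weights

Rescale utilities, $\rho$ and $\epsilon$ so that $U=1$. Set

$$\eta=\frac52\sqrt{\frac{L_2}{L_1T}},\qquad \delta=4\rho+5\eta L_1,\qquad \psi(\pi)=\tfrac12\|\pi\|_\alpha^2,\qquad \alpha=1+\frac1{2L_1}.$$

The algorithm uses $\rho$, which is zero under the assumption of [5]. It does not use $\epsilon$.

Each tree state stores a range $x$, targets $c(J)\in[-\frac12,\frac12]$, and weights $\mu(J)\le1$. At the root, $x=\mu=1$, and $c$ is player 2's value from one call to $f$ with both ranges equal to 1.

To expand a non-terminal leaf, put

$$p(I,J)=x(I)C(I,J),\qquad m(J)=\sum_Ip(I,J).$$

States $J$ with $m(J)=0$ get weight and target zero and are omitted from the updates. All other weights are positive. States $I$ with $p(I,\cdot)=0$ play uniformly and are also omitted.

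The opponent's iterate consists of weights $y^t(J,b)$. Write

$$y^t(J)=\sum_by^t(J,b),\qquad W^t(I)=\sum_Jp(I,J)y^t(J),\qquad \psi_I^t=\psi(\pi_I^t).$$

Initially, $y^1(J,\cdot)$ splits $\mu(J)$ equally among the actions, and $\pi_I^0=\pi_I^1$ is uniform. Iteration $t=1,\dots,T$ has three phases.

1. **Evaluation.** Give the children the ranges $x^t(I')=x(I)\pi_I^t(a)$ for $I'\in\operatorname{succ}(I,a)$, and $y^t(J')=y^t(J,b)$ for $J'\in\operatorname{succ}(J,b)$. Obtain their values $f^t$, and set
$$\ell_I^t(a)=x(I)\sum_{I'\in\operatorname{succ}(I,a)}f^t(I'),\qquad q^t(J,b)=\frac1{m(J)}\sum_{J'\in\operatorname{succ}(J,b)}f^t(J').$$

2. **Opponent update.** Set
$$z^t(J,b)=\frac1{12}\Big[\eta\big(q^t(J,b)-c(J)-\delta\big)-\sum_I\frac{p(I,J)}{m(J)}\big(\psi_I^t-\psi_I^{t-1}\big)\Big],$$
$$S^t(J)=\sum_by^t(J,b)e^{z^t(J,b)},\qquad y^{t+1}(J,b)=\frac{y^t(J,b)e^{z^t(J,b)}}{\max\{1,S^t(J)\}}.$$

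3. **Agent update.** Let $\pi_I^{t+1}$ be the action distribution $\pi$ that maximizes
$$\eta\Big\langle\pi,\sum_{k\le t}\ell_I^k\Big\rangle-W^{t+1}(I)\,\psi(\pi).$$

The agent's policy at the expanded state is $\frac1T\sum_{t\le T}\pi^t$. Each child stores

$$x(I')=\frac1T\sum_tx^t(I'),\qquad c(J')=\frac{\frac1T\sum_tf^t(J')}{m(J')},\qquad \mu(J')=\tfrac12y^{T+1}(J,b),$$

where $J'\in\operatorname{succ}(J,b)$ and $m(J')$ is computed from the stored range. Clipping ensures that $|c(J')|\le\frac12$.

Beyond evaluation, an iteration needs two products with the matrix $p$ and one local update per information state. In online play, the agent expands each public state when play reaches it.

### Performance Guarantees for Continual Re-solving

As in [5], the policy below the frontier is the average of the witness policies, made precise in Lemma 1.

**Theorem 1.** *Let $f$ be $(\rho,\epsilon)$-accurate. Let PWS grow a tree from the root of the game, by any rule, with $T$ iterations per expansion. Suppose the tree has depth $H\ge1$ and $V$ non-terminal public states. Then the resulting policy has exploitability at most*

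$$25\,HU\sqrt{\frac{L_1L_2}{T}}+(4H+3)\rho+2V\epsilon.$$

**Theorem 2.**

*(a) Let $f$ be $(0,\epsilon)$-accurate. Suppose PWS performs one solve and $D$ re-solves along a line of play, at states with at most $F$ non-terminal children. The final policy has exploitability at most*

$$25(D+1)U\sqrt{\frac{L_1L_2}{T}}+2\big(1+(D+1)F\big)\epsilon.$$

*(b) Let $f$ be $(\rho,0)$-accurate, and suppose player 1 has choices only at public states of depth at most $D$. The complete online agent, which re-solves on every line of play, has exploitability at most*

$$25(D+1)U\sqrt{\frac{L_1L_2}{T}}+(4D+7)\rho.$$

For $D,F\ge1$, the coefficient of $\epsilon$ in part (a) is also smaller than the $(5D+2)F$ of [5].

An agent has *lookahead $h$ and budget $T$* if it inspects the rules and calls $f$ only within $h$ levels below states that play has reached, and calls $f$ at most $T$ times per public state. It may randomize, query arbitrary ranges, use its private information, and compute without limit. Online PWS has lookahead 1 and budget $T$.

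**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix integers $D,h,T\ge1$ and $A\ge2$, a number $\rho\ge0$, and an agent with lookahead $h$ and budget $T$. There are a game and a value function satisfying the hypotheses of Theorem 2(b), with $A_1=A$ and $A_2\le2$, on which the agent's exploitability is at least*

$$c_0\min\Big\{U,\ \frac Dh\Big(\rho+U\sqrt{\frac{\ln A}{hT}}\Big)\Big\}.$$

For fixed $h$ and fixed $A_2\ge2$, the best achievable worst-case exploitability is therefore

$$\Theta\Big(\min\Big\{U,\ D\big(\rho+U\sqrt{\ln A_1/T}\big)\Big\}\Big).$$

The proofs are in the Supplementary Text.

## Supplementary Text: Proofs of Theorems

For the upper bounds we take $U=1$. Exploitability never exceeds 1, so we may assume $25\sqrt{L_1L_2/T}+4\rho\le1$. This implies $\eta\le\frac12$ and $\delta\le1$.

We first show that the targets are nearly attainable. We then show that an expansion creates no weight except through value error, and finally sum over the tree.

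### Value Functions and Targets

For one query and its witness, consider

$$\sum_J\big(f(J)-v(J)-\rho r(J)\big)^+\quad\text{and}\quad\sum_J\big(BV(J)-f(J)-\rho r(J)\big)^+.$$

For each $J$, the two summands total at most $(\operatorname{err}(J)-\rho r(J))^+$. This is immediate if at most one is positive. If both are positive, their sum is $BV(J)-v(J)-2\rho r(J)$.

Let $\epsilon_s^+$ and $\epsilon_s^-$ be the averages of the first and second sums over the calls made at $s$. Both are zero at terminal states, and

$$\epsilon_s^++\epsilon_s^-\le\epsilon.\tag{2}$$

**Lemma 1.** *At every tree state $s$, player 1 has a subgame policy $\sigma^s$ such that, against $\sigma^s$ and the stored range,*

$$\sum_J\big(BV(J)-m(J)(c(J)+\rho)\big)^+\le\epsilon_s^-.$$

*Proof.* Each call at $s$ supplies a range and a witness policy for player 1. Together they assign a realization weight to each of that player's action sequences below $s$. By perfect recall, the average of these weights is realized by a policy $\sigma^s$ with the average range, which is the stored range.

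Each $BV(J)$ is a maximum of linear functions of the realization weights. It is therefore at most the average of its values for the individual calls. The averages of $f(J)$ and $r(J)$ are $m(J)c(J)$ and $m(J)$. Convexity of the positive part finishes the proof. ∎

Now fix an expanded state $s$. Let $\pi^*$ be the action probabilities of $\sigma^s$ at $s$, and define

$$M^t=\sum_Jm(J)y^t(J)=\sum_IW^t(I),\qquad G^t=\sum_{J,b}m(J)y^t(J,b)\big(q^t(J,b)-c(J)\big),$$

$$R=\sum_{t=1}^T\sum_I\langle\pi_I^*-\pi_I^t,\ell_I^t\rangle,\qquad E_s=\epsilon_s^-+\sum_{s'}(\epsilon+\epsilon_{s'}^+).$$

The last sum is over the non-terminal children of $s$.

**Lemma 2.** $\displaystyle\sum_{t=1}^TG^t\le R+4\rho\sum_{t=1}^TM^t+TE_s.$

*Proof.* Fix $t$ and concatenate vectors over the children of $s$. Let $v$, $BV$ and $r$ refer to that iteration's queries and witnesses, and let $x^*$ be the child ranges produced by $\pi^*$. By (1),

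$$\langle x^t,r_1\rangle=\langle x^*,r_1\rangle=\langle y^t,r_2\rangle=M^t.$$

We have $\sum_{J,b}m(J)y^t(J,b)q^t(J,b)=\langle y^t,f_2^t\rangle$. The zero-sum identity gives

$$\begin{aligned}\langle y^t,f_2^t\rangle={}&\langle x^*-x^t,f_1^t\rangle+\langle y^t,f_2^t-v_2\rangle\\&+\big[\langle x^*-x^t,v_1-f_1^t\rangle+\langle x^*,BV_1-v_1\rangle\big]-\langle x^*,BV_1\rangle.\end{aligned}$$

We bound the four terms, using that all ranges lie in $[0,1]$.

- The first term sums over $t$ to $R$.
- The second sums to at most $\rho\sum_tM^t+T\sum_{s'}\epsilon_{s'}^+$.
- The bracket is at most $\sum_{I'}\max\{x^*(I'),x^t(I')\}\operatorname{err}(I')$. This is at most $2\rho M^t$ plus $\epsilon$ for each non-terminal child.
- For the last term, let player 1 use $\sigma^s$, and let player 2 use $y^t$ followed by the witnesses. Player 1's range-weighted payoff is at most $\langle x^*,BV_1\rangle$, so $-\langle x^*,BV_1\rangle$ is at most player 2's. By Lemma 1 and $y^t(J)\le1$, player 2's payoff is at most $\sum_Jm(J)y^t(J)c(J)+\rho M^t+\epsilon_s^-$.

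Adding these bounds proves the claim. ∎

### A Single Expansion

We use the standard fact that, for $1<\alpha\le2$, the function $\frac12\|\cdot\|_\alpha^2$ is $(\alpha-1)$-strongly convex with respect to $\|\cdot\|_\alpha$ [14]. On distributions, $0\le\psi\le\frac12$.

**Lemma 3.** *For distributions $\pi,\pi'$ on at most $A_1$ actions, define $\beta\ge0$ by*

$$\tfrac12\beta^2=\psi(\pi')-\psi(\pi)-\langle\nabla\psi(\pi),\pi'-\pi\rangle.$$

*Then $\|\pi'-\pi\|_1^2\le6L_1\beta^2$ and $|\psi(\pi')-\psi(\pi)|\le\beta$.*

*Proof.* Strong convexity gives $\|\pi'-\pi\|_\alpha^2\le2L_1\beta^2$. Hölder's inequality gives $\|\cdot\|_1^2\le A_1^{2(1-1/\alpha)}\|\cdot\|_\alpha^2\le e\|\cdot\|_\alpha^2$. This proves the first claim.

Next, $\langle\nabla\psi(\pi),\pi\rangle=\|\pi\|_\alpha^2$ and $\langle\nabla\psi(\pi),\pi'\rangle\le\|\pi\|_\alpha\|\pi'\|_\alpha$. Hence $\beta\ge\big|\|\pi'\|_\alpha-\|\pi\|_\alpha\big|$. Both norms are at most 1, which gives the second claim. ∎

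The total effect of capping the weights at $J$ is

$$\nu(J)=\sum_{t=1}^T\ln\max\{1,S^t(J)\}\ge0.$$

**Lemma 4.** $\displaystyle\tfrac12M^{T+1}+\sum_Jm(J)\nu(J)\le M^1+\lambda E_s$, *where $\lambda=\eta T/12$.*

*Proof.* Let $\beta_I^t$ be the quantity in Lemma 3 for $\pi=\pi_I^t$ and $\pi'=\pi_I^{t+1}$, and let $\zeta^t(J)=\max_b|z^t(J,b)|$. Define

$$\Gamma^t=\sum_IW^t(I)(\beta_I^t)^2,\qquad Z^t=\sum_Jm(J)y^t(J)\zeta^t(J)^2,\qquad B^t=\sum_IW^t(I)(\psi_I^t-\psi_I^{t-1}).$$

Set $\Gamma^0=0$, and note that $\beta_I^0=0$ and $B^1=0$.

*Step 1: the weights move slowly.* Clipping and (1) give $|q^t|\le\frac12$ and $|\ell_I^t(a)|\le W^t(I)/2$. Thus $\zeta^t\le(2\eta+\frac12)/12\le\frac18$. Since $y^{t+1}(J)=\min\{1,S^t(J)\}$, $y^t(J)\le1$ and $e^{1/8}\le\frac87$,

$$|y^{t+1}(J)-y^t(J)|\le\tfrac87\zeta^t(J)y^t(J),\qquad W^{t+1}(I)\le\tfrac87W^t(I).\tag{3}$$

By Lemma 3 and Jensen's inequality,

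$$144\,\zeta^t(J)^2\le8\eta^2+2\sum_I\frac{p(I,J)}{m(J)}(\beta_I^{t-1})^2.$$

Multiplying by $m(J)y^t(J)$, summing and using (3) gives $144Z^t\le8\eta^2M^t+\frac{16}7\Gamma^{t-1}$. In particular,

$$15Z^t\le\eta^2M^t+\tfrac14\Gamma^{t-1}.\tag{4}$$

*Step 2: the opponent.* We have $\min\{1,S\}+\ln\max\{1,S\}\le S$ for $S>0$, and $e^z\le1+z+z^2$ for $|z|\le1$. Hence

$$y^{t+1}(J)+\ln\max\{1,S^t(J)\}\le y^t(J)+\sum_by^t(J,b)z^t(J,b)+y^t(J)\zeta^t(J)^2.$$

Multiply by $12m(J)$ and sum over $J$ and $t$:

$$12\Big(M^{T+1}-M^1+\sum_Jm(J)\nu(J)\Big)\le\sum_{t=1}^T\big(\eta G^t-\eta\delta M^t-B^t+12Z^t\big).\tag{5}$$

*Step 3: the agent.* Fix $I$, suppress it from the notation, and put $\Lambda^t=\sum_{k\le t}\ell^k$. First-order optimality of $\pi^t$, which also holds for the uniform $\pi^1$, gives

$$\eta\langle\pi^{t+1},\Lambda^t\rangle-\eta\langle\pi^t,\Lambda^{t-1}\rangle\le\eta\langle\pi^{t+1},\ell^t\rangle+W^t(\psi^{t+1}-\psi^t)-\tfrac12W^t(\beta^t)^2.$$

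Optimality of $\pi^{T+1}$ gives $\eta\langle\pi^*-\pi^{T+1},\Lambda^T\rangle\le W^{T+1}(\psi(\pi^*)-\psi^{T+1})$. Summing over $t$ and $I$,

$$\begin{aligned}\eta R\le{}&\sum_IW^{T+1}(I)\big(\psi(\pi_I^*)-\psi_I^{T+1}\big)\\&+\sum_{t=1}^T\Big[\eta\sum_I\langle\pi_I^{t+1}-\pi_I^t,\ell_I^t\rangle+\sum_IW^t(I)(\psi_I^{t+1}-\psi_I^t)-\tfrac12\Gamma^t\Big].\end{aligned}$$

We bound the two sums in the bracket using Lemma 3, Cauchy–Schwarz and $uv\le2u^2+v^2/8$. The first is at most

$$\tfrac\eta2\sqrt{6L_1M^t\Gamma^t}\le3\eta^2L_1M^t+\tfrac18\Gamma^t.$$

The second equals $B^{t+1}+\sum_{I,J}p(I,J)\big(y^t(J)-y^{t+1}(J)\big)(\psi_I^{t+1}-\psi_I^t)$. By (3), it is at most

$$B^{t+1}+\tfrac87\sqrt{Z^t\Gamma^t}\le B^{t+1}+3Z^t+\tfrac18\Gamma^t.$$

The boundary term and $B^{T+1}$ add up to $\sum_IW^{T+1}(I)(\psi(\pi_I^*)-\psi_I^T)\le\frac12M^{T+1}$. Since $B^1=0$,

$$\eta R\le\tfrac12M^{T+1}+\sum_{t=1}^T\big(B^t+3Z^t+3\eta^2L_1M^t-\tfrac14\Gamma^t\big).\tag{6}$$

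*Step 4: cancellation.* Substitute Lemma 2 and then (6) into (5). The terms $B^t$ cancel. By (4),

$$\sum_t\big(15Z^t-\tfrac14\Gamma^t\big)\le\eta^2\sum_tM^t.$$

The coefficient of $\sum_tM^t$ is then $\eta\big(4\rho-\delta+\eta(3L_1+1)\big)$. It is non-positive because $L_1\ge\ln2>\frac12$. What remains is

$$12\Big(M^{T+1}-M^1+\sum_Jm(J)\nu(J)\Big)\le\tfrac12M^{T+1}+\eta TE_s,$$

which implies the lemma. ∎

### Growing Trees

*Proof of Theorem 1.* Call $\sum_Jm(J)\mu(J)$ the mass of a tree state. The root has mass 1. An expanded state has mass $M^1$, and by (1) its children have total mass $\frac12M^{T+1}$. Summing Lemma 4 over the expanded states therefore gives

$$\sum_s\sum_{J\in\mathcal S_2(s)}m(J)\nu(J)\le1+\lambda\sum_sE_s.\tag{7}$$

For $m(J)>0$, define

$$w(J)=c(J)-\lambda^{-1}\ln\mu(J).$$

Then $w\ge c$, with equality at the root. At an expanded state, let $\bar q=\frac1T\sum_tq^t$. Taking logarithms of the opponent updates and summing over $t$ yields

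$$\ln\frac{y^{T+1}(J,b)}{y^1(J,b)}=\lambda\big(\bar q(J,b)-c(J)-\delta\big)-\frac1{12}\sum_I\frac{p(I,J)}{m(J)}(\psi_I^T-\psi_I^0)-\nu(J).$$

We have $y^1(J,b)\ge\mu(J)/A_2$, and $y^{T+1}(J,b)=2\mu(J')$ for each successor $J'$ with $m(J')>0$. Also, $m(J)\bar q(J,b)=\sum_{J'}m(J')c(J')$, and $\sum_{J'}m(J')=m(J)$ by (1). Therefore

$$\sum_{J'\in\operatorname{succ}(J,b)}\frac{m(J')}{m(J)}\,w(J')\le w(J)+\delta+\frac{L_2+\frac1{24}+\nu(J)}{\lambda}.\tag{8}$$

Let player 1 follow the computed policy in the tree and $\sigma^s$ below each leaf $s$. Fix any policy of player 2. State $J$ is reached with probability at most $m(J)$, and after $(J,b)$ the next state is $J'$ with probability $m(J')/m(J)$.

Let $J_{\rm end}$ be player 2's state on reaching a leaf. Applying (8) for at most $H$ steps, followed by (7), gives

$$\mathbb E\,c(J_{\rm end})\le\mathbb E\,w(J_{\rm end})\le c_{\rm root}+H\Big(\delta+\frac{L_2+\frac1{24}}\lambda\Big)+\frac1\lambda+\sum_sE_s.$$

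By Lemma 1, player 2's expected utility is at most

$$\mathbb E\,c(J_{\rm end})+\rho+\sum_{s\text{ leaf}}\epsilon_s^-.$$

For the root query,

$$c_{\rm root}\le v_2+\rho+\epsilon_{\rm root}^+\le-BV_1+2\rho+\epsilon+\epsilon_{\rm root}^+,$$

and $-BV_1$ is at most player 2's game value.

In these three bounds, each non-terminal state $s$ contributes $\epsilon+\epsilon_s^++\epsilon_s^-$ in total. By (2), this is at most $2\epsilon$. Exploitability is therefore at most

$$2V\epsilon+(4H+3)\rho+H\Big(5\eta L_1+\frac{12(L_2+\frac{25}{24})}{\eta T}\Big).$$

Since $L_2\ge\ln2$, we have $12(L_2+\frac{25}{24})\le31L_2$. With our choice of $\eta$, the last parenthesis is at most $(12.5+12.4)\sqrt{L_1L_2/T}$. ∎

### Continual Re-solving

*Proof of Theorem 2.* For part (a), apply Theorem 1 to the tree whose expanded states are the $D+1$ states on the line of play. It has $H=D+1$ and $V\le1+(D+1)F$.

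For part (b), an expansion depends only on the public state and on the data inherited from its parent. The online agent therefore plays exactly the policy obtained by expanding every non-terminal state of depth at most $D$. Apply Theorem 1 to that tree, with $H\le D+1$ and $\epsilon=0$. Player 1 has no choices below its frontier. ∎

### Limits of Bounded Lookahead

*Proof of Theorem 3.* We construct a game in which each wrong action costs a little, while the exact value function reports only a large side bet that obscures the cost. Put

$$K=\Big\lceil\frac D{h+1}\Big\rceil\ge\frac D{2h},\qquad \gamma=\min\Big\{\frac1{2K},\ \frac15\sqrt{\frac{\ln A}{hT}}\Big\},\qquad \kappa=\frac\gamma{30}.$$

The integer $n$ below is sufficiently large in terms of these parameters.

*Step 1: random data.* Independently for each round $k\le K$, draw a uniformly random map $\theta_k:[n]\to[A]$. Let $P_k$ be the product distribution on arrays $g\in\{-1,1\}^{[n]\times[A]}$ with

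$$\mathbb E\,g(i,a)=\gamma\,\mathbf 1[a\ne\theta_k(i)].$$

Form a set $\mathcal G_k$ by including each array $g$ independently with probability $n^2P_k(g)$. This probability is at most $n^2(3/4)^{nA}\le\frac12$.

Call the data *good* if, for every $k$,

- (i) $\sum_{g\in\mathcal G_k}\big(g(i,a)-\gamma\mathbf 1[a\ne\theta_k(i)]+\kappa\big)>0$ for all $i,a$, and
- (ii) $\frac1n\sum_ig(i,\theta_k(i))\le\kappa$ for all $g\in\mathcal G_k$.

Given $\theta_k$, each sum in (i) has mean $n^2\kappa$ and variance at most $4n^2$. By Hoeffding's inequality, the expected number of arrays violating (ii) in one round is at most $n^2e^{-n\kappa^2/2}$. Chebyshev's inequality and a union bound show that the data are good with probability $1-o(1)$ as $n\to\infty$.

*Step 2: the game.* A pot, payable to player 2, starts at zero. Round $k$ has public states $s_{k,0},\dots,s_{k,h}$ in succession, and the root leads to $s_{1,0}$.

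- On entering $s_{k,0}$, player 1 privately receives a fresh uniform type $i_k\in[n]$. She then privately chooses $a_k\in[A]$.
- At $s_{k,0}$, player 2 may stop. He then names a vector $\chi\in\{-1,1\}^n$ with average at most $\kappa$, and receives the pot plus $\chi(i_k)$.
- At $s_{k,h}$, he may again stop. He then names an array $g\in\mathcal G_k$, and receives the pot plus $g(i_k,a_k)$.
- If he continues at $s_{k,h}$, the pot changes by $\gamma\mathbf 1[a_k\ne\theta_k(i_k)]-2\kappa$ and the next round begins. After round $K$ he receives the pot.

The pot is not observed. Stops are public, and names are spelled out by public binary choices, so $A_2\le2$. Player 1's last choice has depth $1+(h+1)(K-1)\le D$. Utilities lie in $[-2,2]$.

*Step 3: an exact value function.* Suppose the data are good, and fix any ranges at a state before a stop. Let player 1 play $\theta_k(i_k)$ at all her remaining choices. We claim that stopping at the first opportunity, with the best available name, is a best response.

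At $s_{k,j}$ with $j\ge1$, playing beyond round $k$ adds at most $\gamma\mathbf 1[a_k\ne\theta_k(i_k)]-\kappa$ to the current pot in expectation. Indeed, later rounds reduce the pot, and a later stop gains at most $\kappa$, by (ii) and the restriction on $\chi$. By (i), stopping with a uniformly random member of $\mathcal G_k$ gains at least this much at every history.

At $s_{k,0}$, waiting is therefore worth the pot plus $g(i_k,\theta_k(i_k))$ for the best $g\in\mathcal G_k$. By (ii), that function of $i_k$ is already available as a vector $\chi$. This proves the claim.

Against this response, player 1's remaining choices do not affect the payoff. The profile thus has $BV=v$ for both players, and we let $f$ report its values. Ties are broken in a fixed order. After a stop, $f$ reports the exact values of the best remaining name. This function is $(0,0)$-accurate, and player 2's game value is at most $\kappa$.

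For data that are not good, we define answers by the same rule, using a fixed array if $\mathcal G_k$ is empty.

*Step 4: the calls reveal little.* Let player 2 never stop, and consider the choice of $a_k$. Everything within the agent's lookahead so far is determined by earlier rounds, except for calls at $s_{k,1},\dots,s_{k,h}$. There are at most $hT$ such calls.

Each can be answered by scanning all arrays in decreasing order of their payoff against the queried range, until a member of $\mathcal G_k$ is found. Give the agent every membership bit examined. At most $hT$ distinct examined bits equal 1.

Condition on the agent's random seed, the earlier rounds, the type $i_k=i$, and $\theta_k(i')$ for all $i'\ne i$. Let $\mathbb P_a$ be the law of the examined bits when $\theta_k(i)=a$. Let $\mathbb P_0$ be their law when every entry of row $i$ instead has mean $\gamma$.

The corresponding inclusion probabilities satisfy $u_0(g)=u_a(g)(1+\gamma g(i,a))\le\frac12$. Their binary relative entropy obeys

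$$\operatorname{kl}\big(u_a(g),u_0(g)\big)\le\frac{(u_a(g)-u_0(g))^2}{u_0(g)(1-u_0(g))}\le4\gamma^2u_a(g).$$

Under $\mathbb P_a$, the expected sum of $u_a(g)$ over the distinct arrays examined equals the expected number of members found. The chain rule therefore gives

$$\operatorname{KL}(\mathbb P_a\|\mathbb P_0)\le4\gamma^2hT\le\tfrac4{25}\ln A.$$

Let $\varphi=\frac1A\sum_a\mathbb P_a(a_k=a)$ be the probability of the correct action. Since $\frac1A\sum_a\mathbb P_0(a_k=a)=\frac1A$, data processing and convexity give $\operatorname{kl}(\varphi,1/A)\le\frac4{25}\ln A$.

On the other hand, $\operatorname{kl}(\frac34,\frac1A)\ge\frac16\ln A$. For $A=2$ the left side exceeds $0.13$, and for $A\ge3$ it exceeds $\frac34\ln A-0.57$. Hence $\varphi<\frac34$.

*Step 5: the losses add.* Averaged over the data, never stopping earns at least $K(\gamma/4-2\kappa)$. Utilities are bounded and the data are good with probability $1-o(1)$. For large $n$, some good instance therefore has exploitability at least

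$$K(\gamma/4-2\kappa)-\kappa-o(1)\ge K\gamma/8.$$

Rescaling utilities by $U/4$ gives the lower bound

$$\frac U{32}\min\Big\{\frac12,\ \frac K5\sqrt{\frac{\ln A}{hT}}\Big\}.\tag{9}$$

*Step 6: value error.* For a second game, remove all stopping options, take $n=1$, and let each wrong action add $\gamma'=\min\{\rho,U/(2K)\}$ to the pot. Its value is zero. Let $f$ report values as though the final pot equalled the pot from completed rounds.

With correct future play as the witness, $f$ is $(\rho,0)$-accurate. Nothing within the lookahead depends on $\theta_k$ before $a_k$ is chosen. Each action is thus wrong with probability at least $\frac12$ over uniformly random data, and some instance has exploitability at least

$$\tfrac12\min\{K\rho,\ U/2\}.\tag{10}$$

Taking the larger of (9) and (10), and using $K\ge D/(2h)$, proves the theorem. ∎
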